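# Universal computations with rank-one connectivity: the exact trade-off between rank and time constants in firing-rate models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Firing-rate networks whose connectivity has rank $n$ are known to approximate every input-driven dynamical system of dimension $n$. Here it is shown that rank one suffices as soon as the neurons have $n+1$ different time constants, which can be prescribed in advance and be arbitrarily close to each other. All neurons can even receive the same recurrent signal.

More generally, the least universal rank is determined for every number $k$ of time constants. For networks of the Wilson-Cowan type it is $n$ if $k=1$ and $\lfloor n/k\rfloor+1$ if $k\ge2$. For networks of the Hopfield type, read out from their rates and driven by equicontinuous signals, it is $\lceil n/k\rceil$. The constructions broadcast the whole state through one scalar channel. The lower bounds are topological and hold for any number of neurons.

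**Keywords:** low-rank networks, firing-rate models, universal approximation, heterogeneous time constants, neural manifolds

## 1. Introduction

Recordings of large neural populations can often be summarized by a few collective variables (Gallego et al., 2017). Recurrent networks with low-rank connectivity give a tractable account of this observation, and in them the rank is usually identified with the number of variables available for computing (Mastrogiuseppe & Ostojic, 2018).

The known universality theorems follow this identification. Continuous-time networks approximate autonomous systems (Funahashi & Nakamura, 1993) and driven ones (Chow & Li, 2000). Beiran et al. (2021) obtained $n$-dimensional dynamics from rank $n$. Gort Vicente (2024, theorems 2.1 and 2.2) proved that rank $n$ suffices for every input-driven system of dimension $n$, in both standard formalisms. The later theorems of Dinc et al. (2025) also spend one unit of rank per latent variable. Other recent extensions concern contracting networks (Álvarez-López et al., 2026) and neural fields (Rakotomalala & Zimmer, 2026). We know of no universality theorem for driven systems with rank below the dimension of the target.

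Gort Vicente gives all neurons the same time constant, for simplicity. We keep his transfer functions and targets and remove this simplification. His rank turns out to be optimal with one time constant, but it can be divided by roughly $k$ when there are $k$ of them. We find the exact minimum for every $n$ and $k$.

The closest precedent is due to Maass et al. (2007), who showed that a circuit with distinct time constants and one feedback line can reproduce scalar equations of order $n$. Their feedback is an arbitrary function of all $n$ state variables, so it does not give connectivity of rank one. Sharing one nonlinear element over time is also familiar from reservoir computing (Appeltant et al., 2011). Our main construction adapts the shifted grids and separating sums of Kolmogorov (1957). Other borrowed tools are credited where they are used.

## 2. Results

We study the u-model (Wilson-Cowan type) and the v-model (Hopfield type):

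$$\tau_i u_i'+u_i=F_i\Big(\sum_{l=1}^N w_{il}u_l+\omega_i\cdot I(t)\Big),\tag{1.1}$$

$$\tau_i v_i'+v_i=\sum_{l=1}^N w_{il}F_l(v_l)+\omega_i\cdot I(t).\tag{1.2}$$

Here $W=(w_{il})$ and $F_i(s)=\sigma(s-\theta_i)$. The sigmoid $\sigma:\mathbb R\to(0,1)$ is any fixed nondecreasing Lipschitz function with limits $0$ and $1$. The numbers $1/\tau_i$ are taken from a list of $k$ distinct positive rates $\lambda_1,\dots,\lambda_k$. The neurons with rate $\lambda_j$ form *class* $j$.

An *$n$-dimensional task* consists of a map $G\in C^1(\mathbb R^n\times\mathbb R^m,\mathbb R^n)$, a compact set $\Omega\subset\mathbb R^n$, a time $T>0$ and a uniformly bounded family $\mathcal J$ of continuous signals $[0,T]\to\mathbb R^m$. The solutions of

$$x'=G(x,J(t)),\qquad x(0)=x_0\in\Omega,\quad J\in\mathcal J,$$

must exist on $[0,T]$ and stay in a common bounded set. This is the setting of Gort Vicente (2024), whose proofs use the last condition implicitly.

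A u-model *performs the task with accuracy $\varepsilon$* if there is a matrix $R$ such that, with input $I=J$,

$$\|x(t)-Ru(t)\|<\varepsilon\qquad\text{for all }t\in[0,T],\ x_0\in\Omega,\ J\in\mathcal J.$$

The initial state may depend only on $x_0$ and $J(0)$. For a v-model the definition is the same, except that the signals are $C^1$, the input is $I=J+J'/\lambda_1$, and the output is the rate readout $RF(v)$. This form of the input follows Gort Vicente. His voltage readout $Rv$ is considered in section 2.3.

### 2.1. Neural manifolds with several time constants

Each class filters the recurrent signals in its own way, so the number of collective variables can exceed the rank. Let $W_j$ be the block of columns of $W$ belonging to class $j$ for a u-model, and the corresponding block of rows for a v-model.

**Proposition 1.1:** *Under constant input, either model has an invariant, globally attracting manifold homeomorphic to $\mathbb R^d$, where $d=\sum_j\operatorname{rank}(W_j)\le k\operatorname{rank}(W)$.*

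For $k=1$ this recovers theorems 1.1 and 1.2 of Gort Vicente (2024). For $k>1$ the vector fields on this manifold are far from arbitrary. In a u-model of rank $r$, their nonlinear part depends on only $r$ coordinates. Universality therefore cannot be obtained simply by approximating the vector field of the target.

### 2.2. Universality with rank below the dimension

**Theorem 2.1:** *Let the rates $\lambda_1,\dots,\lambda_k$ be prescribed, and let $rk\ge n+1$. Every $n$-dimensional task is performed, with any accuracy, by a u-model with $\operatorname{rank}(W)\le r$. Its initial state lies in $(0,1)^N$ and is an affine function of $x_0$. If $r=1$, all rows of $W$ can be taken equal.*

Thus, with $n+1$ time constants, the globally coupled networks

$$\tau_i u_i'+u_i=\sigma\Big(\sum_l a_lu_l+\omega_i\cdot I-\theta_i\Big)$$

are universal in dimension $n$. Their recurrent weights obey Dale's law, because all those leaving a neuron are equal. There is no restriction on the number of inputs or on how fast they vary.

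In the proof, one collective variable acts as a clock and the other $n$ store the state. The neurons see only the clock and the input. The stored state sets the speed of the clock, which spends almost all of its time at values that identify that state. This lets the neurons supply the correct velocity.

**Theorem 2.2:** *Let the rates be prescribed, and let $rk\ge n$. Every $n$-dimensional task whose signals are $C^1$ and equicontinuous is performed, with any accuracy, by a v-model with $\operatorname{rank}(W)\le r$.*

No variable is spent on a clock here, since decaying voltage transients provide one.

### 2.3. Optimality of the rank

The following bounds hold even if the time constants are chosen together with the network.

**Theorem 3.1:** *Suppose $r<n$ and $rk\le n$. There are an $n$-dimensional task, with smooth $G$ and uniformly Lipschitz signals, and an $\varepsilon>0$ such that no u-model with rank at most $r$ and at most $k$ time constants performs it with accuracy $\varepsilon$.*

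**Theorem 3.2:** *The same conclusion holds for v-models if $rk<n$. If the output is required to be $Rv$, it holds whenever $r<n$, with any number of time constants.*

**Corollary 3.1:** *The least rank that suffices for all $n$-dimensional tasks and all accuracies is given in the table. For v-models, the signals are those of theorem 2.2.*

| Model and output | $k=1$ | $k\ge2$ |
|---|---|---|
| u-model, $Ru$ | $n$ | $\lfloor n/k\rfloor+1$ |
| v-model, $RF(v)$ | $n$ | $\lceil n/k\rceil$ |

The upper bound for the u-model with $k=1$ is theorem 2.1 of Gort Vicente (2024), after rescaling time. All the other bounds follow from the four theorems above.

## 3. Discussion

In driven firing-rate networks, rank and diversity of time constants are interchangeable resources, and their product determines the dimension that can be simulated. Rank-one connectivity alone thus places no bound on the dimension of a computation. In the u-model, any rank below $n$ costs exactly one extra collective variable. Theorem 3.1 shows that no construction can avoid this cost. In the v-model the gain requires reading rates, as theorem 3.2 shows.

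These are existence results on finite time intervals. The networks use many neurons, large weights and fast internal motion, and we make no claim about learning them or about their tolerance of a given level of noise. The lower bounds concern the worst case and use up to $2n+1$ inputs, so particular tasks may need less rank. The cost of lowering the rank, in neurons and in precision, remains to be quantified.

## 5. Methods

A matrix $W$ has rank at most $r$ exactly when $w_{il}=b_i\cdot a_l$ for some vectors $a_i,b_i\in\mathbb R^r$. For $z=(z_1,\dots,z_k)\in(\mathbb R^r)^k$, put

$$\Lambda z=(-\lambda_1z_1,\dots,-\lambda_kz_k),\qquad Cz=z_1+\dots+z_k.$$

In a u-model, the collective variables $z_j=\sum_{i\in\text{class }j}a_iu_i$ satisfy the closed system

$$z'=\Lambda z+f(Cz,I),\qquad f_j(s,I)=\lambda_j\sum_{i\in\text{class }j}a_i\,\sigma(b_i\cdot s+\omega_i\cdot I-\theta_i).\tag{5.1}$$

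We write $e_i$ for the standard basis vectors and $S$ for the shift $S(w_1,\dots,w_d)=(w_2,\dots,w_d,0)$, in any dimension. Estimates are uniform over $x_0\in\Omega$ and $J\in\mathcal J$. Signals are extended as constants after time $T$.

### 5.1. Proof of proposition 1.1

Let $D=\operatorname{diag}(1/\tau_i)$. For the u-model, let $\Pi$ be the orthogonal projection onto $\bigoplus_j(\ker W_j)^\perp$. It has rank $d$, commutes with $D$, and satisfies $W\Pi=W$. Hence $\zeta=\Pi u$ solves a closed, globally Lipschitz equation. Along its solutions define

$$H(\zeta(0))=\int_{-\infty}^0e^{sD}(\mathrm{Id}-\Pi)D\,F(W\zeta(s)+\omega I)\,ds.$$

The map $H$ is continuous by dominated convergence. The difference $E=(\mathrm{Id}-\Pi)u-H(\zeta)$ satisfies $E'=-DE$, so the graph of $H$ is the required manifold.

For the v-model, the class-$j$ block of $v-\omega I$, taken modulo the range of $W_j$, is multiplied by $e^{-\lambda_jt}$ in time $t$. The manifold is the affine space on which all these quotients vanish. ■

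### 5.2. Preliminary lemmas

The first lemma is Gronwall's inequality, applied up to the first exit time from a ball.

**Lemma 5.2.1:** *Let $V(t,z)$ be continuous, and $L$-Lipschitz in $z$ for $\|z\|\le\rho+1$. Let $z'=V(t,z)$, with $\|z\|\le\rho$ on $[0,T]$. Suppose that a continuous curve $\tilde z$ starts at $z(0)$ and satisfies*

$$\Big\|\tilde z(t)-z(0)-\int_0^tV(s,\tilde z(s))\,ds\Big\|\le\eta$$

*as long as it has not left the larger ball. If $\eta e^{LT}<1$, then $\|\tilde z-z\|\le\eta e^{LT}$ on $[0,T]$.*

The next one is a variant of the theorem of Cybenko (1989), proved by his duality argument.

**Lemma 5.2.2:** *The functions $\sigma(s+\beta\cdot p-\theta)$ of $(s,p)\in\mathbb R\times\mathbb R^d$ span a dense subspace of the continuous functions on any compact set.*

*Proof:* Let a compactly supported signed measure $\mu$ annihilate them, and let $\mu_\beta$ be its image under $s+\beta\cdot p$. Then $\int\sigma(t-\theta)\,d\mu_\beta(t)=0$ for all $\theta$. Differentiate in the sense of distributions and take Fourier transforms. The transform of the probability measure $d\sigma$ is nonzero near $0$, so $\hat\mu_\beta$ vanishes near $0$. Being entire, it vanishes identically. Hence $\hat\mu$ vanishes on the dense set of points $(t,t\beta)$, and $\mu=0$. ■

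The following lemma combines the observer canonical form with the single-channel reduction of Heymann (1968).

**Lemma 5.2.3:** *There are an invertible matrix $\Theta$ and an $rk\times r$ matrix $\Gamma$ such that $\Theta(\Lambda+\Gamma C)\Theta^{-1}=S$ and $e_1^T\Theta=e_1^TC$.*

*Proof:* Write $\prod_j(s+\lambda_j)=s^k+\alpha_1s^{k-1}+\dots+\alpha_k$. Put $C_1=C$ and $C_{l+1}=C_l\Lambda+\alpha_lC$, so that $C_{k+1}=0$. Since the rates are distinct, the Vandermonde determinant shows that $p_l=C_lz$, $1\le l\le k$, are coordinates. In them, $z'=(\Lambda+\Gamma C)z$ reads

$$p_l'=p_{l+1}+(C_l\Gamma-\alpha_l\,\mathrm{Id})p_1,\qquad p_{k+1}=0.$$

The matrices $C_l\Gamma$ can be chosen freely. Choose them so that $p_l'=p_{l+1}$ for $l<k$ and $p_k'=Sp_1$. Now list the first components of $p_1,\dots,p_k$, then their second components, and so on. In this order the system is the shift. ■

The last lemma is an approximate, impulsive version of a controllability theorem of Abdelgalil and Georgiou (2024). We give a direct proof.

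**Lemma 5.2.4:** *Every $n\times n$ matrix of positive determinant is a limit of finite products of matrices $\mathrm{Id}+ce_1^T$, with $c_1>-1$, and $e^{tS}$, with $t\ge0$, in which the sum of the times $t$ tends to zero.*

*Proof:* The set $\mathcal E$ of such limits is closed under products and limits. Let $\mathcal E_i=\{\mathrm{Id}+ce_i^T:c_i>-1\}$. Then $\mathcal E_1\subset\mathcal E$. Suppose that $\mathcal E_1,\dots,\mathcal E_i\subset\mathcal E$, with $i<n$. The matrix $D_\mu$ that multiplies the first $i$ coordinates by $\mu>0$ belongs to $\mathcal E$, and hence so does

$$U=\lim_{\mu\to\infty}D_\mu e^{S/\mu}D_\mu^{-1}=\mathrm{Id}+e_ie_{i+1}^T.$$

The product $O=U(\mathrm{Id}-e_{i+1}e_i^T)U$ is a quarter turn in the plane of $e_i$ and $e_{i+1}$. Therefore $\mathcal E_{i+1}=O\mathcal E_iO^3\subset\mathcal E$. By induction, $\mathcal E$ contains all elementary shears and all positive diagonal matrices. Every matrix of positive determinant is a product of these. ■

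### 5.3. Proof of theorem 2.1

After adding coordinates that stay equal to zero, we may assume that $rk=n+1$. Consider the following system, with clock $y\in\mathbb R$, memory $w\in\mathbb R^n$ and output $o\in\mathbb R^n$:

$$y'=w_1+a(y),\qquad w'=Sw+g(y,J),\qquad o'=-\lambda_1o+g_0(y,J).\tag{5.2}$$

It starts at $y(0)=0$ and $w(0)=o(0)=x_0$. The functions $a,g,g_0$ are continuous. They are also bounded and Lipschitz in $y$, uniformly for bounded $J$.

**Lemma 5.3.1:** *The output of (5.2) is approximated uniformly on $[0,T]$, with any accuracy, by the readout of a u-model with the properties stated in theorem 2.1.*

*Proof:* By lemma 5.2.3, $z=\Theta^{-1}(y,w)$ satisfies $z'=\Lambda z+f(Cz,J)$ for some continuous $f$, Lipschitz in its first argument, and $y=(Cz)_1$. The solutions are uniformly bounded on $[0,T]$.

By lemma 5.2.2, approximate each $f_j$ on a large compact set by a sum as in (5.1), in which every $b_i$ has first component $1$. Approximate $g_0$ in the same way by

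$$\lambda_1\sum_iR_i\,\sigma(b_i\cdot Cz+\omega_i\cdot J-\theta_i),$$

using further neurons of class 1 with $a_i=0$. The remaining columns $R_i$ of $R$ are zero. Lemma 5.2.1, applied to $(z,o)$, gives the approximation once the initial values agree.

To match them, add a pair of neurons of the appropriate class for each scalar coordinate of $(z,o)$. The two neurons have identical incoming weights and thresholds, again with $(b_i)_1=1$, and enter only that coordinate, with opposite large weights. Their contributions to the vector field cancel. Start all other neurons at $1/2$. Small displacements of the pairs from $1/2$, affine in $x_0$, then produce the required values. If $r=1$, every $b_i$ equals $1$, so the rows of $W$ coincide. ■

It remains to design (5.2).

**Definition 5.3.1:** A *segment* is a compact interval of clock values with functions $a,g,g_0$ defined on it. A solution *crosses* it if it goes from one end to the other with $y'>0$ throughout. A *gate* is a segment on which $g_0=0$ and $g$ does not depend on $J$. A continuous map $H:\mathbb R^n\to\mathbb R^n$ is *executable* if, for every compact set $\mathcal K$ and every $\eta>0$, some gate is crossed from each entry state $w\in\mathcal K$ in time less than $\eta$, with exit state within $\eta$ of $H(w)$.

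Segments can be translated and connected by *joints*. A joint is an interval of small length $\ell$ on which $a,g,g_0$ are interpolated linearly in $y$. Suppose $w$ ranges over a compact set on which $w_1+a>0$ for both end values of $a$. Then the joint is crossed in time $O(\ell)$ and changes $w$ by $O(\ell)$. It follows that compositions of executable maps are executable.

**Lemma 5.3.2:** *Let $\mathcal G$ be the group generated by the linear maps of positive determinant and by the smooth increasing diffeomorphisms of single coordinates. Every element of $\mathcal G$ is executable.*

*Proof:* First take $H(w)=w+\psi(w_1)$, where $\psi$ is smooth and $w_1\mapsto w_1+\psi_1(w_1)$ is an increasing diffeomorphism. The isotopy $w+s\psi(w_1)$, $0\le s\le1$, is the flow of a smooth field $V(s,w_1)$. Suppose its trajectories from $\mathcal K$ lie in the ball of radius $\rho$. Put $\alpha=w_1+\rho+3$, so that $\alpha\ge2$ on the ball of radius $\rho+1$. The Poisson kernel gives

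$$\frac1{2\pi}\int_0^{2\pi}\frac{\cos l\phi}{\alpha+\cos\phi}\,d\phi=\frac{\big(\sqrt{\alpha^2-1}-\alpha\big)^l}{\sqrt{\alpha^2-1}}=:Z_l(w_1),\qquad l\ge0.$$

The function $\sqrt{\alpha^2-1}-\alpha$ is strictly monotone. By the Weierstrass theorem, $V$ is therefore uniformly approximated on the larger ball by finite sums $\bar V=\sum_lc_l(s)Z_l(w_1)$ with polynomial vector coefficients $c_l$.

Define a gate on $y=\ell s$, $0\le s\le1$, by

$$a=\rho+3+\cos(s/\ell),\qquad g=\ell^{-1}\sum_lc_l(s)\cos(ls/\ell).$$

On the larger ball we have $y'\ge1$ and

$$\frac{dw}{ds}=\frac{\ell Sw+\sum_lc_l(s)\cos(ls/\ell)}{\alpha+\cos(s/\ell)}.$$

During one period $2\pi\ell$, both $w$ and the $c_l$ change by $O(\ell)$. Summing over periods, $w$ satisfies the integral equation of $\bar V$ with error $O(\ell)$. Choose first $\bar V$ and then $\ell$. Lemma 5.2.1 shows that the exit state is as close to $H(w)$ as desired, and the crossing time is at most $\ell$. So $H$ is executable.

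This covers the diffeomorphisms of the first coordinate and the matrices $\mathrm{Id}+ce_1^T$ with $c_1>-1$. Next take the gate of length $\mu t$ with $a=\mu$ and $g=0$. As $\mu\to\infty$, its crossing time tends to $t$ and its exit state to $e^{tS}w$, uniformly on compact sets. Concatenating these gates as in lemma 5.2.4 shows that every matrix of positive determinant is executable. Conjugation by rotations gives the diffeomorphisms of the other coordinates. ■

**Proof of theorem 2.1:** Let the target solutions lie in the ball of radius $\rho$, and let $\mathbb B$ be the closed ball of radius $\rho+1$. For $\|x\|\le\rho+2$ and the signal values concerned, let $M$ bound both $G$ and $\lambda_1x+G$, and let $L$ be a Lipschitz constant in $x$ for both. Fix $0<h\le1/(2n)$ and put $K=1/h$. We construct a system (5.2) with $\|o-x\|=O(h)$, where the implied constant depends only on the task and on $\lambda_1$.

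*Step 1: shifted grids.* Let $Q$ be a positive integer, to be chosen later, and put $\gamma=h/(7Q)$. For $q=0,\dots,Q-1$, the *walls* of grid $q$ are the hyperplanes $x_i\in qh/Q+h\mathbb Z$. Its *cells* are the closed cubes formed by the points at distance at least $\gamma$ from these walls.

Choose a smooth function $\beta$ with $\beta'\ge1$ and

$$\beta(s)=s+jh\quad\text{on }[jh+\gamma,(j+1)h-\gamma],\qquad j\in\mathbb Z.$$

Define $B_q\in\mathcal G$ by $B_q(x)_i=\beta(x_i-qh/Q)$. It translates the cell with index $j\in\mathbb Z^n$ into the *island* $2hj+[0,h]^n$. The points of that cell are within $2h\sqrt n\le1$ of $hj$. We keep only the finitely many islands with $\|hj\|\le\rho+2$, which account for all cells that meet $\mathbb B$.

The islands do not depend on $Q$ or $q$. The maps $B_q^{-1}$ are 1-Lipschitz. Since $|\beta(s)-2s|\le2h$, all the sets $B_q(\mathbb B)$ lie in a compact cube $U$ that does not depend on $Q$ either.

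*Step 2: a scalar code for the islands.* We construct $\Phi\in\mathcal G$, independent of $Q$, as a composition of three maps.

The islands are products of intervals $[2hj,2hj+h]$. Number the intervals that occur as $0,\dots,H-1$, in increasing order. First apply to coordinate $i$ an increasing diffeomorphism that translates interval $l$ so that it starts at $lH^{i-1}$. Next apply the linear map $A$ that replaces the first coordinate by the sum of all coordinates.

On different islands, the first coordinate now ranges over intervals of length $nh\le1/2$ that start at distinct integers. Number the islands $c=1,\dots,\nu$ in the order of these intervals. Finally, apply to the first coordinate an increasing diffeomorphism that translates interval $c$ so that it starts at $K^{6c}$, and that takes values at least $1$ on the image of $U$. Then

$$\Phi_1\ge1\ \text{ on }U;\qquad D\Phi=A\ \text{ and }\ K^{6c}\le\Phi_1\le2K^{6c}\ \text{ on island }c.$$

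Let $x^c$ be the point $hj$ attached to island $c$. Choose a Lipschitz curve $X$ in the ball of radius $\rho+2$ with

$$X(s)=x^c\quad\text{for }K^{3c-1}\le s\le K^{3c+1}.$$

*Step 3: listening segments.* Choose $\kappa\in(0,1]$ with $\kappa\|A^{-1}Sp\|\le h$ for $p\in\Phi(U)$. Put $\Delta=\operatorname{diag}(1,\kappa,\dots,\kappa^{n-1})$ and $\Psi_q=\Delta\circ\Phi\circ B_q\in\mathcal G$. For $\delta>0$, a *listening segment* is the interval $y=\delta s$, $0\le s\le K^{3\nu+1}$, with

$$a=s^2,\qquad g=\Delta A\,G(X(s),J),\qquad g_0=\lambda_1X(s)+G(X(s),J).$$

When it is used with grid $q$, we define the *decoded state* $\xi=\Psi_q^{-1}(w)$. In the variable $p=\Delta^{-1}w=\Phi(B_q(\xi))$, system (5.2) becomes

$$\delta s'=p_1+s^2,\qquad p'=\kappa Sp+A\,G(X(s),J).\tag{5.3}$$

The first equation is the saddle-node bottleneck familiar from Ermentrout and Kopell (1986).

While $\xi\in\mathbb B$, the point $p$ lies in the compact set $\Phi(U)$, where $p_1\ge1$. Since $B_q^{-1}$ is 1-Lipschitz, there are positive constants $t_-,t_+,M_1$ such that

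$$\delta t_-\le\text{crossing time}\le\delta t_+,\qquad\|\xi'\|\le M_1.\tag{5.4}$$

These constants depend on $h$, but not on $Q$ or $\delta$.

Call a completed crossing *good* if $\xi$ stays in $\mathbb B$ and in one cell of the grid in use. Let $c$ be the island of that cell and put $P=K^{3c}$, so that $P^2\le p_1\le2P^2$. Since $dt=\delta\,ds/(p_1+s^2)$, the time spent outside $P/K\le s\le PK$ is at most $2\delta/(PK)$. The time spent in $0\le s\le P$ is at least $\delta/(3P)$. Hence, except for a fraction at most $6/K=6h$ of its duration, a good crossing satisfies

$$\|X(s)-\xi\|\le2h\sqrt n.\tag{5.5}$$

Also $D(\Phi\circ B_q)=A$ on the cell. By (5.3), throughout a good crossing,

$$\|\xi'-G(X(s),J)\|\le h.\tag{5.6}$$

*Step 4: assembly.* Choose $Q$ large, and then $\delta$ small, so that

$$b:=\frac{nTt_+}{Qt_-}+(n+1)\delta t_+\le\frac h{1+M+M_1},\qquad Q\delta t_+M_1\le\gamma.$$

A *round* consists of $Q$ listening segments, used with the grids $0,\dots,Q-1$. Place $\lceil T/(Q\delta t_-)\rceil$ rounds along the clock axis. Before the first segment, starting at $y=0$, insert a gate for $\Psi_0$. Between consecutive segments with grids $q$ and $q'$, insert a gate for $\Psi_{q'}\circ\Psi_q^{-1}$ on a compact neighbourhood of $\Psi_q(\mathbb B)$. Connect all pieces by joints, and extend $a,g,g_0$ as constants in $y$ beyond both ends. The joints are admissible because $w_1\ge1$ on each $\Psi_q(\mathbb B)$ and $a\ge0$ on listening segments.

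Call a gate together with its joints a *transition*. Put $\xi(0)=x_0$, and interpolate $\xi$ linearly in time during transitions. The number of transitions is already fixed. By lemma 5.3.2, they can be chosen so that those entered with $\xi\in\mathbb B$ have total duration at most $\gamma$ and move $\xi$ by at most $\gamma$ in total. By (5.4), a solution with $\xi\in\mathbb B$ does not complete the last round before time $T$.

*Step 5: the error.* Let $t\le T$ be such that $\xi\in\mathbb B$ on $[0,t]$. During one round, $\xi$ moves by at most $2\gamma$. A completed crossing is therefore good unless, at the start of its round, $\xi$ was within $3\gamma$ of a wall of its grid. Parallel walls of different grids are at least $7\gamma$ apart, so this happens for at most $n$ grids per round. These crossings, together with a possible unfinished one, last at most $b$ in total.

We now bound the integral of $\|\xi'-G(\xi,J)\|$ over four parts of $[0,t]$.

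- In good crossings where (5.5) holds, (5.6) bounds the integrand by $(1+2L\sqrt n)h$.
- The rest of the good crossings lasts at most $6hT$, and there the integrand is at most $2M+h$.
- The other crossings contribute at most $(M+M_1)b\le h$.
- The transitions contribute at most $(1+M)\gamma\le(1+M)h$.

The total is $O(h)$. For small $h$, lemma 5.2.1 shows that $\xi$ stays in $\mathbb B$ and that $\|\xi-x\|=O(h)$ on $[0,T]$. Finally,

$$(o-x)'=-\lambda_1(o-x)+\big[g_0(y,J)-\lambda_1x-G(x,J)\big].$$

The bracket is $O(h)$ on the first of the four parts. It is at most $2M$ on the other three, whose total duration is $O(h)$. Thus $\|o-x\|=O(h)$, and lemma 5.3.1 completes the proof. ■

### 5.4. Proof of theorem 2.2

By adding zero coordinates, assume that $rk=n$.

*Step 1: what a v-model can realize.* Let $\omega_i=0$ outside class 1. Given scalars $c_i$, set

$$v_i=\lambda_j\,b_i\cdot z_j+\omega_i\cdot J+c_ie^{-\lambda_jt}\quad(i\in\text{class }j),\qquad z'=\Lambda z+C^T\sum_ia_iF_i(v_i).$$

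Differentiation shows that $v$ solves (1.2) with $w_{il}=b_i\cdot a_l$ and $I=J+J'/\lambda_1$. Its initial state depends only on $z(0)$ and $J(0)$.

The map $t\mapsto e^{-\lambda_jt}$ is injective. Lemmas 5.2.1 and 5.2.2 therefore show that these networks approximate any uniformly bounded family of solutions of

$$z'=\Lambda z+C^T\Big(f_1(t,z_1,J)+\sum_{j\ge2}f_j(t,z_j)\Big),$$

where the $f_j$ are continuous and Lipschitz in $z_j$. With further neurons having $a_i=0$, the rate readout approximates any linear function of $z$ whose coefficients are continuous in $t$.

Put $z=\Theta^Tw$. The first component of $z_1$ is $\zeta\cdot w$ for some vector $\zeta$, and $\zeta\cdot e_1=1$ because $\Theta^Te_1=C^Te_1$. Include the linear term $\Gamma^Tz$ in the feedback and transpose lemma 5.2.3. We see that it suffices to reproduce the target by a time-dependent linear readout of

$$w'=\big(S^T+e_1K(t)\big)w+e_1\,\phi(t,\zeta\cdot w,J),\qquad w(0)=x_0.\tag{5.7}$$

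Here $K$ is any continuous row vector, and $\phi$ is any bounded continuous function that is Lipschitz in its second argument.

*Step 2: a moving frame.* By lemma 5.2.2, approximate $G$ on a large compact set by

$$\tilde G=\sum_{l=1}^\nu G_l,\qquad G_l(x,J)=A_l\,\sigma(B_l\cdot x+d_l\cdot J-\vartheta_l).$$

After a small perturbation, $A_l\cdot B_l\ne0$. Choose a linear isomorphism $P_l$ that sends $A_l$ to $\pm e_1$ and $B_l^\perp$ onto $\zeta^\perp$, with the sign making $\det P_l>0$. Then

$$P_lA_l=\alpha_le_1,\qquad P_l^T\zeta=\beta_lB_l,\qquad\alpha_l\beta_l\ne0.$$

Divide $[0,T]$ into intervals of length $\delta$, and choose distinct interior times $t_{i,1},\dots,t_{i,\nu}$ in interval $i$. We claim that $K$ can be chosen so that the solution of

$$\Psi'=(S^T+e_1K)\Psi,\qquad\Psi(0)=\mathrm{Id},$$

has every $\Psi(t_{i,l})$ as close to $P_l$ as desired.

Indeed, a matrix $\mathrm{Id}+e_1c^T$ with $c_1>-1$ has the form $\exp(e_1\tilde c^{\,T})$. It is thus the limit, as $\eta\to0$, of the transition matrices obtained from $K=\tilde c^{\,T}/\eta$ over a time $\eta$. By the transpose of lemma 5.2.4, every matrix of positive determinant is approximated by transition matrices over arbitrarily short times. To approximate $P$ over a prescribed time $t$, first approximate $e^{-tS^T}P$ quickly and then set $K=0$. Do this between consecutive chosen times. Approximating the resulting step function in $L^1$ by a continuous function proves the claim.

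*Step 3: one term at a time.* Let $\pi_{i,l}\ge0$ be continuous pulses of integral $\delta$, supported near $t_{i,l}$ inside interval $i$. In (5.7), take

$$\phi(t,s,J)=\sum_{i,l}\pi_{i,l}(t)\,\alpha_l\,\sigma(s/\beta_l+d_l\cdot J-\vartheta_l).$$

The readout $\xi=\Psi^{-1}w$ satisfies $\xi'=\Psi^{-1}e_1\,\phi(t,\zeta\cdot\Psi\xi,J)$. We may arrange that $\|\Psi-P_l\|\le\delta$ on the support of $\pi_{i,l}$. Then, for small $\delta$ and $\xi$ in a fixed ball,

$$\xi'=\sum_{i,l}\pi_{i,l}(t)\big(G_l(\xi,J)+O(\delta)\big).$$

On each interval, $\xi$ changes by $O(\delta)$. By equicontinuity, the oscillation of $J$ on each interval tends to zero uniformly with $\delta$. Hence $\xi$ satisfies the integral equation of $\tilde G$ with an error that tends uniformly to zero. Choose first $\tilde G$ and then $\delta$. Lemma 5.2.1, applied to $G$, makes $\|\xi-x\|$ as small as desired. ■

### 5.5. Proof of theorems 3.1 and 3.2

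We use Sard's theorem, the degree modulo 2, and two forms of the Borsuk-Ulam theorem (Guillemin & Pollack, 1974). A continuous map $\mathbb S^{n-1}\to\mathbb R^d$ with $d<n$ identifies two antipodal points. An odd continuous map $\mathbb S^{n-1}\to\mathbb R^n\setminus\{0\}$ has odd degree.

**Proof of theorem 3.1:**

*Step 1: the task.* Let $\chi$ be smooth, equal to $1$ on the ball of radius $1/2$, and supported in the unit ball of $\mathbb R^n$. For signal values $(p,q,c)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, put

$$G=G_1(x,p)+q+cx,\qquad G_1(x,p)=\|p\|^2\sum_\pm\chi(x\mp p)(\pm p-x).$$

Let $L$ be a Lipschitz constant of $G_1$ in $x$ for $\|p\|\le1$, and let $\varphi^p_t$ be the flow of $G_1(\cdot,p)$. For $\|p\|=1$ and $\|\zeta\|\le1/2$,

$$\varphi_t^p(\pm p+\zeta)=\pm p+e^{-t}\zeta\qquad(t\ge0).$$

Take $\Omega=\{0\}$ and $T=5$. For $\|p\|\le1$, $\|\xi\|\le2$ and $t\in[0,2]$, form a signal from four consecutive stages, followed by zero. In the stages of unit length, $s\in[0,1]$ denotes local time.

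1. Apply $(sp,q(s),0)$, where $q=\bar x'-G_1(\bar x,sp)$ and $\bar x(s)=(3s^2-2s^3)\xi+(s^3-s^2)G_1(\xi,p)$. This steers the target to $\xi$, and $q(0)=q(1)=0$.
2. Hold $(p,0,0)$ for a time $t$.
3. Apply $((1-s)p,0,0)$.
4. Apply $(0,0,\mu'/\mu)$, where $\mu(s)=2-\cos((k+1)\pi s)$.

These signals start at zero and are uniformly Lipschitz, and the solutions are uniformly bounded. Suppose that a network as in the statement performs this task with accuracy $\varepsilon=e^{-L}/8$.

Let $h(p,\xi)\in\mathbb R^{rk}$ be its collective state after stage 1. The initial state is the same for all signals, so $h$ is continuous. Let $V_p$ be the vector field (5.1) under the input $(p,0,0)$, and let $\psi^p_t$ be its flow.

*Step 2: collective states separate target states.* For $t,t'\in[0,2]$, we claim that

$$\psi^p_th(p,\xi)=\psi^p_{t'}h(p,\xi')\quad\Longrightarrow\quad\|\varphi_t^p\xi-\varphi_{t'}^p\xi'\|<\tfrac14.\tag{5.8}$$

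Align the two runs at the start of stage 3. From then on they have the same input and the same collective state. By (1.1), the difference of their outputs in stage 4 has the form $E(s)=\sum_jE_je^{-\lambda_js}$. The difference of the targets is $\mu(s)d$, where $d$ is its value at the start of that stage. Thus $\|E(s)-\mu(s)d\|<2\varepsilon$.

If $\|d\|\ge2\varepsilon$, the function $E(s)\cdot d/\|d\|-2\|d\|$ alternates in sign at the $k+2$ points $s=i/(k+1)$. This is impossible, since a nonzero combination of $k+1$ real exponentials has at most $k$ real zeros. So $\|d\|<2\varepsilon$. Stage 3 shrinks distances by a factor of at most $e^L$, and (5.8) follows.

By (5.8), the odd map

$$p\mapsto h(0,p)-h(0,-p)\tag{5.9}$$

does not vanish on $\mathbb S^{n-1}$. This is already a contradiction if $rk<n$. Assume from now on that $rk=n$. Since $r<n$, we have $n\ge2$ and $\ker C\ne\{0\}$.

*Step 3: each sink of the target gives an odd degree.* For $\|p\|=1$ and $\zeta$ in the closed ball $\mathbb D$ of radius $1/2$, put

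$$h_\pm(p,\zeta)=h(p,\pm p+\zeta),\qquad Y_\pm(p,\zeta)=V_p(h_\pm(p,\zeta)).$$

Fix $p$, omit it from the notation, and let $\zeta\in\partial\mathbb D$. Deform $Y_\pm$ through three successive homotopies:

$$\begin{aligned}&\big(\psi_th_\pm(\zeta)-h_\pm(\zeta)\big)/t,&&t\text{ from }0\text{ to }1;\\&\psi_1h_\pm(a\zeta)-h_\pm(\zeta),&&a\text{ from }1\text{ to }-1;\\&\psi_th_\pm(-\zeta)-h_\pm(\zeta),&&t\text{ from }1\text{ to }0.\end{aligned}$$

The first expression equals $Y_\pm$ at $t=0$, by continuity. If it vanished, the point $h_\pm(\zeta)$ would be fixed or have period at most $1$. It would then return to itself at some time in $[1,2]$, which contradicts (5.8) because $(1-e^{-1})/2>1/4$. The other two expressions do not vanish, directly by (5.8). The final map is odd. Hence $Y_\pm(p,\cdot)$ has no zero on $\partial\mathbb D$ and has odd degree there.

*Step 4: the contradiction.* On $\mathbb S^{n-1}\times\mathbb D\times\mathbb D$, define

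$$Y=\big(Y_+(p,\zeta),Y_-(p,\zeta')\big),\qquad H=h_+(p,\zeta)-h_-(p,\zeta').$$

By (5.8) and compactness, $\|H\|\ge d_0$ for some $d_0>0$. By step 3, $Y$ does not vanish on the boundary, and each $Y(p,\cdot,\cdot)$ has odd degree on $\mathbb D\times\mathbb D$.

Choose $\eta>0$ smaller than the minimum of $\|Y\|$ on the boundary, with $2\eta<d_0\min_j\lambda_j$. Take a smooth map $\tilde Y$ within $\eta$ of $Y$ that has $0$ as a regular value. Then $Z=\tilde Y^{-1}(0)$ is a compact $(n-1)$-manifold without boundary.

If $p$ is a regular value of the projection $Z\to\mathbb S^{n-1}$, then $0$ is a regular value of $\tilde Y(p,\cdot,\cdot)$, which therefore has an odd number of zeros. So the projection has degree $1$ modulo $2$.

Now deform $H$ on $Z$. First shrink $\zeta$ and $\zeta'$ to zero, and then shrink the first argument of $h$ to zero. By (5.8), no zero appears. The result is the projection followed by the odd map (5.9). Hence $H/\|H\|:Z\to\mathbb S^{n-1}$ has degree $1$ modulo $2$, and is surjective.

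In particular, $H\in\ker C$ at some point of $Z$. At that point the nonlinear terms of (5.1) agree at $h_+$ and $h_-$, so

$$2\eta\ge\|Y_+-Y_-\|=\|\Lambda H\|\ge d_0\min_j\lambda_j.$$

This contradicts the choice of $\eta$. ■

**Proof of theorem 3.2:** In both parts take $\Omega=\{0\}$ and $T=1$. All signals will start at zero, so the initial state of the network is fixed. With $s(t)=\sum_la_lF_l(v_l(t))\in\mathbb R^r$, a neuron of class $j$ satisfies

$$v_i(t)=e^{-\lambda_jt}v_i(0)+\lambda_j\int_0^te^{-\lambda_j(t-t')}\big(b_i\cdot s(t')+\omega_i\cdot I(t')\big)\,dt'.\tag{5.10}$$

Suppose first that $rk<n$. Take $G(x,(c,q))=cq$, with $c\in\mathbb R$ and $q\in\mathbb R^n$. The signals are $(\phi,\phi p)$, where $p\in\mathbb S^{n-1}$ and $\phi$ ranges over the unit $L^2$ sphere of a fixed $(k+1)$-dimensional space of smooth functions supported in $(0,1)$. Then $x(1)=p$.

Given a network, choose $\phi$ orthogonal to all the functions $e^{\lambda_jt}$. Integration by parts shows that $\phi'$ is also orthogonal to them. The input terms in (5.10) then vanish at $t=1$, so $v(1)$ is determined by

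$$\Big(\int_0^1e^{\lambda_jt}s(t)\,dt\Big)_{j\le k}\in\mathbb R^{rk}.$$

This vector depends continuously on $p$, so it takes the same value at some antipodal pair. The outputs for $p$ and $-p$ then agree at time $1$, and accuracy $\varepsilon=1$ is impossible.

Now suppose that $r<n$ and that the output is $Rv$. Take $x_i'=J_i^2$, with the signals $0$ and $\pm te_i$, $1\le i\le n$. Write $o[J]$ for the output under the signal $J$, and let $Y(t)$ be the matrix with columns

$$o[te_i]+o[-te_i]-2o[0].$$

The initial terms and the linear input terms of (5.10) cancel in these columns. Hence $Y$ is the convolution product of an $n\times r$ and an $r\times n$ matrix of continuous functions. Convolution on $[0,1]$ is commutative, so the Cauchy-Binet formula shows that the determinant of $Y$, computed with convolution as the product, is zero.

For the target, the corresponding matrix is $\tfrac23t^3\,\mathrm{Id}$, whose convolution determinant is positive for $t>0$. This determinant is continuous in the uniform norm. Therefore some $\varepsilon>0$, depending only on $n$, is attained by no such network. ■
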